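# A REFLECTION APPROACH TO THE CONVERGENCE OF INTERACTIVE RANDOM SEARCH

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Mikhalevich's interactive method looks for a best decision by asking a decision-maker to compare points along random directions. His main theorem says that the distance to the optimal set tends to zero almost surely. It concerns a compact convex admissible set, a continuous, convex and regular preference, and possibly random steps whose sum diverges and whose squares are summable. This paper gives a short, self-contained proof. One reflection replaces the calculation of the mean search direction, and one inequality, used twice, replaces the convergence theory of stochastic approximation. Differentiability is not needed.

## Contents

1. Introduction
2. Convergence of the basic algorithm
3. Generalization to perturbed comparison points
4. Stability under independent errors

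References

## 1. INTRODUCTION

A decision-maker (DM) who faces several criteria can often say which of two decisions is better without being able to assign a value to either. Write $y\,R\,x$ when the DM finds $y$ no worse than $x$. Suppose that $y\,R\,x$ is equivalent to $u(y)\le u(x)$ for some function $u$. Finding a most preferable element of the admissible set $D$ then means solving

$$u(x)\to\min,\qquad x\in D, \tag{1}$$

with comparisons as the only source of information.

Mikhalevich [4] solves (1) by drawing a random unit vector $\theta$, letting the DM select a direction $\xi=\pm\theta$, and making a projected step. His proof of convergence [4, Theorem 1] has three stages. The first is the formula

$$\mathbf E\,\xi=k\,l(x)/\|l(x)\|,\qquad k>0, \tag{2}$$

where $l(x)$ is a support functional to the level set of $u$ at $x$. The second compares $l(x)$ with the direction to an optimal point. The third passes from a one-step estimate to almost sure convergence. This last stage is not written out in [4], but referred to results of Nurminskii and to an analogous proof in a monograph.

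I know of no later proof of this theorem. Related work on comparisons also goes through the normal to the level set: versions of (2) underlie the analyses of smooth problems in [9] and [7], and Scheinberg and Xiong [10] estimate the normal directly. The shortest proof that I can assemble from the literature keeps the first two stages and finishes with the Robbins–Siegmund theorem [8], which rests on supermartingale convergence. Hu, Yu and Yang [3] treat a randomized quasiconvex subgradient method along similar lines.

The proof in Section 2 needs less. Pairing $\theta$ with its mirror image shows directly that $\xi$ points towards the optimal set on average, so neither support functionals nor formula (2) appear. No martingale convergence theorem or maximal inequality is used either. The only limit theorem required is that a nonnegative series may be integrated term by term.

Sections 3 and 4 are not needed for the main theorem. They apply the same argument to two variants considered in [4].

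## 2. CONVERGENCE OF THE BASIC ALGORITHM

Let $X^*$ be the solution set of (1) and $u^*$ the optimal value. For $x$ in the Euclidean space $E^n$ put

$$S(x)=\{y: u(y)\le u(x)\},\qquad K(x)=\{h: x+\gamma h\in S(x)\text{ for some }\gamma>0\}.$$

We assume the following.

**(A1)** The set $D\subset E^n$ is nonempty, compact and convex. Its diameter is denoted by $\Delta$.

**(A2)** The function $u$ is continuous and quasiconvex on $E^n$. Thus $S(x)$ is convex and $K(x)$ is a convex cone.

**(A3)** Regularity: $K(x)\ne E^n$ for every $x\in D\setminus X^*$.

Let $\theta$ be uniform on the unit sphere. The DM compares $x+\gamma\theta$ and then $x-\gamma\theta$ with $x$, and $\gamma$ is reduced towards zero until one of these points is accepted as no worse than $x$. A direction in $K(x)$ is accepted for all small $\gamma$. Hence the selected direction satisfies

$$\xi(x,\theta)\in\{\theta,-\theta\}\cap K(x) \tag{3}$$

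whenever this set is nonempty. If it is empty, the procedure of [4] is undefined, and we put $\xi(x,\theta)=0$.

From an arbitrary $x^0\in E^n$ the method generates

$$x^{s+1}=\pi_D(x^s+\rho_s\xi^s),\qquad s=0,1,\dots, \tag{4}$$

where $\pi_D$ is the projection on $D$ and $\xi^s=\xi(x^s,\theta^s)$. Let $\mathcal F_s$ be the $\sigma$-algebra of the history before $\theta^s$ is drawn. Both $x^s$ and $\rho_s$ are $\mathcal F_s$-measurable, while $\theta^s$ is uniform on the sphere and independent of $\mathcal F_s$. The steps satisfy

$$\rho_s\ge0,\qquad \sum_s\rho_s=\infty,\qquad \sum_s\rho_s^2<\infty\qquad\text{a.s.} \tag{5}$$

These hypotheses ask for nothing beyond what is used in [4], where three of them are not spelled out. Convexity of $D$ is used there in the projection inequality. Measurability of $\rho_s$ is used to give the noise term zero conditional mean. Regularity is named without a definition, but the argument requires a vector $l(x)\neq0$ with $\langle l(x),y-x\rangle\ge0$ on $S(x)$ at each non-optimal $x$. This implies (A3), because $-l(x)\notin K(x)$.

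The set $X^*$ is nonempty, compact and convex. Let $d(x)$ be the distance from $x$ to $X^*$, and let $e(x)$ be the unit vector for which $x+d(x)e(x)$ is the nearest point of $X^*$. On $X^*$ put $e(x)=0$. Finally, let $D_\varepsilon=\{x\in D: d(x)\ge\varepsilon\}$.

**Lemma 1.** Under (A1)–(A3), for every $\varepsilon>0$ there is $\lambda>0$ such that

$$\mathbf E\langle\xi(x,\theta),e(x)\rangle\ge\lambda\qquad\text{for all }x\in D_\varepsilon .$$

**Proof:**

We may assume that $D_\varepsilon$ is nonempty. It is compact, so $\min_{D_\varepsilon}u>u^*$. By continuity of $u$ and compactness of $X^*$ there is $r\in(0,1]$ such that

$$u(y)<u(x)\qquad\text{whenever } d(y)\le r\Delta,\ x\in D_\varepsilon. \tag{6}$$

Fix $x\in D_\varepsilon$ and write $e=e(x)$, $K=K(x)$. Taking $y=x+d(x)h$ in (6) gives

$$h\in K\qquad\text{whenever }\|h-e\|\le r. \tag{7}$$

By (A3) the linear subspace $K\cap(-K)$ is proper, so $\theta$ avoids it a.s. Therefore a.s.

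$$\xi=a(\theta)\,\theta,\qquad\text{where } a(h)=\mathbf 1_K(h)-\mathbf 1_K(-h).$$

Since $K+te\subset K$ for $t\ge0$, the function $a(h+te)$ is nondecreasing in $t$.

The mirror image $\theta'=\theta-2\langle\theta,e\rangle e$ has the same distribution as $\theta$, and $\langle\theta',e\rangle=-\langle\theta,e\rangle$. Hence

$$2\,\mathbf E\langle\xi,e\rangle=\mathbf E\big[(a(\theta)-a(\theta'))\,\langle\theta,e\rangle\big]. \tag{8}$$

The integrand is nonnegative, by the monotonicity of $a$ and because $\theta=\theta'+2\langle\theta,e\rangle e$.

On the event $\|\theta-e\|\le r$ we also have $\|-\theta'-e\|\le r$ and $\langle\theta,e\rangle\ge\frac12$. There (7) gives $a(\theta)=1$ and $a(\theta')=-1$ a.s., so the integrand is at least 1. We may thus take $\lambda=\frac12\mathbf P\{\|\theta-e\|\le r\}$, which is positive and the same for all unit vectors $e$. ∎

**Theorem 1** (Mikhalevich [4]). Let (A1)–(A3) hold, and let $\{x^s\}$ be generated by (3), (4) with steps satisfying (5). Then

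$$\min_{x^*\in X^*}\|x^s-x^*\|\to0\qquad\text{a.s.}$$

**Proof:**

Fix $\varepsilon>0$ and take $\lambda$ from Lemma 1. For $s\ge1$ we have $x^s\in D$. Put $e^s=e(x^s)$ and $\varphi_s=\max\{d(x^s)-\varepsilon,0\}$.

The point $y=x^s+\varphi_se^s$ lies between $x^s$ and its nearest optimal point. It belongs to $D$, and $d(y)\le\varepsilon$. Projection on $D$ does not increase the distance to $y$, so $\varphi_{s+1}\le\|x^{s+1}-y\|\le\|\rho_s\xi^s-\varphi_se^s\|$. Squaring, we get

$$\varphi_{s+1}^2\le\varphi_s^2-2\rho_s\varphi_s\langle\xi^s,e^s\rangle+\rho_s^2. \tag{9}$$

We first use (9) in the mean. For a positive integer $M$, let $I_s$ be the indicator of the event $\rho_1^2+\dots+\rho_s^2\le M$. It is $\mathcal F_s$-measurable, and $I_{s+1}\le I_s$. Multiply (9) by $I_s$, which makes all terms bounded, and take expectations. Lemma 1 applies conditionally on $\mathcal F_s$ wherever $\varphi_s>0$, so

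$$2\lambda\,\mathbf E(I_s\rho_s\varphi_s)\le \mathbf E(I_s\varphi_s^2)-\mathbf E(I_{s+1}\varphi_{s+1}^2)+\mathbf E(I_s\rho_s^2).$$

Summation gives $2\lambda\,\mathbf E\sum_{s\ge1} I_s\rho_s\varphi_s\le\Delta^2+M$. By (5), almost every trajectory has $I_s\equiv1$ for some $M$. Consequently

$$\sum_{s\ge1}\rho_s\varphi_s<\infty\qquad\text{a.s.}$$

Since $\sum\rho_s=\infty$, it follows that $\liminf\varphi_s=0$ a.s.

We now use (9) along the trajectory. As $|\langle\xi^s,e^s\rangle|\le1$,

$$\sup_{s\ge t}\varphi_s^2\le\varphi_t^2+\sum_{j\ge t}(2\rho_j\varphi_j+\rho_j^2).$$

Almost surely the sum is the tail of a convergent series, so the right side has lower limit zero as $t\to\infty$. Thus $\varphi_s\to0$, that is, $\limsup d(x^s)\le\varepsilon$ a.s. Taking $\varepsilon=1,\frac12,\frac13,\dots$ completes the proof. ∎

Several ingredients have earlier sources. Observation (6) is present in Lemma 1 of [4]. The pairing in (8) is the device behind Chebyshev's inequality for similarly ordered functions [2]. Symmetry about the gradient is the usual way to obtain (2), as in [4, 9]. The passage from $\sum\rho_s\varphi_s<\infty$ to $\varphi_s\to0$ is a form of a lemma of Alber, Iusem and Solodov [1], and Orabona [6] uses such a lemma for stochastic gradient descent. What I have not seen elsewhere is the reflection along the direction to the optimal set, combined with the monotonicity of $a$.

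## 3. GENERALIZATION TO PERTURBED COMPARISON POINTS

For nondifferentiable $u$, Theorem 2 of [4] makes the comparisons at $x^s+\mu^s$, where $\mu^s$ is uniform on a cube that shrinks to the origin. To cover this variant, we note that the bound of Lemma 1 is needed only for large $s$.

**Lemma 2.** Let (A1), (A2) and (5) hold, and let the $\xi^s$ in (4) be any $\mathcal F_{s+1}$-measurable vectors with $\|\xi^s\|\le1$. Suppose that for every $\varepsilon>0$ there are $\lambda>0$ and events $G_s\in\mathcal F_s$ such that a.s. all but finitely many $G_s$ occur, and

$$\mathbf E\big(\langle\xi^s,e(x^s)\rangle\mid\mathcal F_s\big)\ge\lambda\qquad\text{on }G_s\cap\{x^s\in D_\varepsilon\}.$$

Then $d(x^s)\to0$ a.s.

**Proof:**

In the proof of Theorem 1, multiply $I_s$ by the indicator of $G_M\cap\dots\cap G_s$ and sum over $s\ge M$. For almost every trajectory there is still an $M$ with $I_s=1$ for all $s\ge M$. The rest is unchanged. ∎

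The perturbed points may lie outside $D$, so regularity is required there as well, as it is in [4].

**Theorem 2.** Let (A1), (A2) and (5) hold, and let $K(x)\ne E^n$ for every $x\in E^n$ with $u(x)>u^*$. In (4) take $\xi^s=\xi(x^s+\mu^s,\theta^s)$, where $\mu^s$ is $\mathcal F_s$-measurable and $\mu^s\to0$ a.s. Then $d(x^s)\to0$ a.s.

**Proof:**

Fix $\varepsilon>0$ with $D_\varepsilon$ nonempty, and take $r$ as in (6). The pairs $(x,y)$ in (6) form a compact set. Hence there is $\delta>0$ such that, for all these pairs and all $\|\mu\|\le\delta$,

$$u(y+\mu)<u(x+\mu)\qquad\text{and}\qquad u(x+\mu)>u^*.$$

For $x\in D_\varepsilon$, the convex cone $K=K(x+\mu)$ therefore satisfies (7) with $e=e(x)$, and it differs from $E^n$. The proof of Lemma 1 uses nothing else about $K$, so $\mathbf E\langle\xi(x+\mu,\theta),e(x)\rangle\ge\lambda$. Apply Lemma 2 with $G_s=\{\|\mu^s\|\le\delta\}$. ∎

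## 4. STABILITY UNDER INDEPENDENT ERRORS

Theorem 3 of [4], quoted there from [5], allows a constant probability of error when $u$ is convex and differentiable. The reflection gives a counterpart for quasiconvex $u$ in the following model.

Before $\theta^s$ is drawn, fix a number $\gamma_s>0$ and a nonempty list, finite or infinite, of trial steps $\gamma_{s1},\gamma_{s2},\ldots\in(0,\gamma_s]$. The DM is asked in turn whether each of the points

$$x^s+\gamma_{s1}\theta^s,\quad x^s-\gamma_{s1}\theta^s,\quad x^s+\gamma_{s2}\theta^s,\quad x^s-\gamma_{s2}\theta^s,\ \dots$$

is no worse than $x^s$. The first "yes" determines the sign in $\xi^s=\pm\theta^s$. If there is none, $\xi^s=0$. Each answer is wrong with the same probability $p$, independently of $\mathcal F_s$, $\theta^s$ and the other errors.

**Theorem 3.** In this model let (A1)–(A3) and (5) hold, let $0\le p<\frac12$, and let $\gamma_s\to0$ a.s. Then the sequence (4) satisfies $d(x^s)\to0$ a.s.

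**Proof:**

Fix $\varepsilon>0$ with $D_\varepsilon$ nonempty, and take $r,\lambda$ from the proof of Lemma 1. Condition on $\mathcal F_s$, and suppose that $x=x^s\in D_\varepsilon$ and $\gamma_s\le r\varepsilon$. Every trial step $\gamma$ then satisfies $\gamma\le r\Delta$ and $\gamma\le d(x)$. Write $e=e(x)$ and $\theta=\theta^s$.

The answers have the same distribution as if each true answer were replaced, with probability $2p$, by the toss of a fair coin. Fix the positions of the replacements and the results of the tosses. Then $\xi^s=a(\theta)\theta$ for a function $a$ with values in $\{-1,0,1\}$, and (8) holds for this function.

We show that the integrand in (8) is nonnegative. It is symmetric in $\theta$ and $\theta'$, so let $\langle\theta,e\rangle\ge0$. The point $x+\gamma\theta$ lies between $x+\gamma\theta'$ and $x+d(x)e+\gamma\theta$, and the last point is in $S(x)$ by (6). The same holds with $-\theta'$ in the role of $\theta$. By convexity,

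$$x+\gamma\theta'\in S(x)\ \Rightarrow\ x+\gamma\theta\in S(x),\qquad x-\gamma\theta\in S(x)\ \Rightarrow\ x-\gamma\theta'\in S(x).$$

Passing from $\theta'$ to $\theta$ can thus only create a "yes" at a plus question or remove one at a minus question. Hence $a(\theta)\ge a(\theta')$.

Now let $\|\theta-e\|\le r$. By (6), $S(x)$ contains $x+d(x)\theta$ and $x-d(x)\theta'$, and so it contains $x+\gamma\theta$ and $x-\gamma\theta'$. Almost surely it does not contain $x+\gamma\theta'$, because $\theta'$ avoids $K(x)\cap(-K(x))$. If neither of the first two answers is replaced, then $a(\theta)=1$ and $a(\theta')=-1$, and the integrand is at least 1.

Averaging over the replacements and tosses gives

$$\mathbf E\big(\langle\xi^s,e\rangle\mid\mathcal F_s\big)\ge(1-2p)^2\lambda .$$

Lemma 2 applies with $G_s=\{\gamma_s\le r\varepsilon\}$. ∎

The list may consist of a single trial step. Under the hypotheses of Theorem 3, two comparisons per iteration are therefore enough, even when $u$ is not differentiable. Error probabilities that depend on the compared points, as in Theorem 4 of [4], are not treated here.

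## References

1. Alber, Ya.I., A.N. Iusem, M.V. Solodov (1998) On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. Mathematical Programming, Vol. 81, pp. 23–35.

2. Hardy, G.H., J.E. Littlewood, G. Pólya (1952) Inequalities, 2nd edition. Cambridge University Press, Section 2.17.

3. Hu, Y., C.K.W. Yu, X. Yang (2017) Incremental subgradient methods for minimizing the sum of quasi-convex functions. arXiv:1710.06073.

4. Mikhalevich, M.V. (1986) Stochastic Approaches to Interactive Multi-Criteria Optimization Problems. IIASA, Laxenburg, WP-86-10.

5. Mikhalevich, M.V., L.B. Koshlai (1983) Some questions of stability theory of the stochastic economical models. Lecture Notes in Mathematics, Vol. 982, pp. 123–135 (as cited in [4]).

6. Orabona, F. (2020) Almost sure convergence of SGD on smooth non-convex functions. Blog post, parameterfree.com.

7. Ren, Y., A. Roy, S. Ma (2026) Riemannian dueling optimization. arXiv:2603.00023.

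8. Robbins, H., D. Siegmund (1971) A convergence theorem for non negative almost supermartingales and some applications. In: Optimizing Methods in Statistics. Academic Press, New York, pp. 233–257.

9. Saha, A., T. Koren, Y. Mansour (2021) Dueling convex optimization. Proceedings of the 38th International Conference on Machine Learning, PMLR, Vol. 139.

10. Scheinberg, K., Z. Xiong (2026) Function-free optimization via comparison oracles. arXiv:2604.26867.
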